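\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}}
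\newcommand{\rad}{\mathrm{Rad}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of Path-norm Complexity Bounds for General Activation Functions Using the Perspective Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the Rademacher complexity bounds of Li, Ma and Wu for two-layer and deep residual networks with a general activation function $\sigma$. The proof makes no use of ReLU networks. It rests on the observation that the perspective $s\sigma(u/s)$ is jointly Lipschitz in $(u,s)$, so that one contraction inequality handles the input, the scale and the sign of a neuron together. The argument is self-contained, requires less of $\sigma$ than the original one, and gives a smaller constant for residual networks.
\end{abstract}

\section{Introduction}

A generalization bound for an over-parameterized network is informative only if it is insensitive to the number of parameters. Path norms lead to bounds of this kind. For ReLU networks the reason is positive homogeneity: the size of the input of each neuron can be moved to its outgoing weight, after which the contraction inequality removes the nonlinearity \cite{nts,emw}. For other activation functions, the same normalization turns $\sigma$ into a whole family $\sigma(r\,\cdot)/r$. The scale $r$ depends on the parameters, so the usual contraction inequality no longer applies.

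Li, Ma and Wu \cite{lmw} overcame this difficulty for activation functions with
\begin{equation}\label{eq:gamma}
\gamma(\sigma):=\int_\bR|\sigma''(t)|(|t|+1)\,dt+\inf_{t\in\bR}\big\{|\sigma(t)|+(|t|+2)|\sigma'(t)|\big\}<\infty.
\end{equation}
Here $\sigma$ is assumed continuous and twice weakly differentiable, with $\sigma''$ locally Riemann integrable. Let $\cF_Q$ be the ball of radius $Q$ in their path-based norm, and take $n$ samples in $[-1,1]^d$. Their main results \cite[Theorems 3 and 6]{lmw} are
\begin{equation}\label{eq:lmw}
\rad_n(\cF_Q)\le C\,Q\sqrt{\frac{2\ln(2d+2)}{n}},\qquad
C=\begin{cases}2\gamma(\sigma)&\text{for two-layer networks,}\\ 4\gamma(\sigma)+1&\text{for residual networks.}\end{cases}
\end{equation}
In the residual case the norm gives each nonlinearity a weight $c_\sigma>4\gamma(\sigma)+1$, and the bound holds at every depth.

Our proof of \eqref{eq:lmw} has two steps. First, we treat the inverse scale $s=1/r$ as a second input of the neuron, and check by differentiation that $s\sigma(u/s)$ is $\gamma(\sigma)$-Lipschitz in $(u,s)$. Second, we apply contraction to this single function. Since $s$ is the same number at all the samples, the supremum over $s$ costs only as much as a class of constant functions.

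\subsection{Our contribution}

We prove \eqref{eq:lmw} with $C=2\kappa(\sigma)$ for two-layer networks, and with $C=2\kappa(\sigma)+1$ for residual networks and any weight $c_\sigma\ge2\kappa(\sigma)+1$. Here
\begin{equation}\label{eq:kappa}
\kappa(\sigma):=\esssup_{t\in\bR}\big\{|\sigma'(t)|+|\sigma(t)-t\sigma'(t)|\big\}
\end{equation}
is defined for every locally Lipschitz $\sigma$. We show that $\kappa(\sigma)\le\gamma(\sigma)$, so both theorems of \cite{lmw} follow in full.

The original proof for residual networks starts from a theorem on approximating $\sigma$ by ReLU networks. It then builds an auxiliary network with its own tolerance in each layer, propagates the errors through the depth, and bounds the complexity of the auxiliary network \cite[Appendices B.1 and D.1]{lmw}. None of these steps occurs below. One estimate for a single layer (Proposition~\ref{prop:layer}) gives the two-layer bound at once, and gives the residual bound by induction. The two standard facts about Rademacher averages that we use are proved in Appendix~\ref{app:tools}.

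\subsection{Related work}

Path-norm bounds for ReLU networks go back to \cite{nts}. For residual ReLU networks, E, Ma and Wang \cite{emw} unrolled the skip connections and used a weight in the norm to absorb the factor lost at each layer. That idea also underlies \cite{lmw}, and our induction follows it.

Heeringa, Spek, Schwenninger and Brune \cite{hssb} replaced the approximation theorem of \cite{lmw} by Taylor's formula, which writes $\sigma$ as an integral of ReLU units. In this way they embedded the two-layer function space of $\sigma$ into that of ReLU whenever $\sigma''\in L^1(\bR)$, with a different constant. Their argument shortens the reduction to ReLU. Ours needs neither a representation of $\sigma$ nor a bound for ReLU networks.

Two recent papers work directly with rescaled neurons. Nakhleh and Nowak \cite{nn} define deep function classes as iterated absolutely convex hulls built from the family $\sigma(r\,\cdot)/r$, and our classes \eqref{eq:N} are of the same kind. Their complexity bounds depend on the depth, and for non-homogeneous $\sigma$ they combine contraction with an approximation step. Lei and Xie \cite{lx} treat two-layer networks with Lipschitz activations by splitting the scales into dyadic ranges, which brings in a logarithm of the width. The norms in both papers differ from those of \cite{lmw}.

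The perspective is a classical construction in convex analysis \cite[Section 3.2.6]{bv}. Our contraction lemma is a variant of Maurer's vector contraction inequality \cite{maurer} and is proved by his argument, which extends that of Meir and Zhang \cite{mz}. A different inequality for the maximum norm is given in \cite{fr}. What we add is the use of the scale and the sign of a neuron as coordinates in the contraction, together with the inequality $\kappa(\sigma)\le\gamma(\sigma)$.

\paragraph{Notation.}
Absolute values of vectors and matrices are taken entry by entry, and $\one$ is a vector of ones. We write $\tilde\bx=(\bx^T,1)^T$. Sums and scalar multiples of function classes are taken element by element. A class is \emph{bounded by} $B$ if all its members take values in $[-B,B]$.

\section{Preliminaries}

Fix $d\ge1$ and samples $\bx_1,\dots,\bx_n\in X:=[-1,1]^d$. For a nonempty bounded class $\cF$ of functions on $X$, let
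\[
\rad_n(\cF)=\frac1n\,\EE\sup_{f\in\cF}\sum_{i=1}^n\xi_if(\bx_i),
\]
where the $\xi_i$ are independent uniform signs. Directly from the definition, $\rad_n$ is monotone, positively homogeneous, additive over sums of classes, and unchanged by taking convex hulls. Put
\begin{equation}\label{eq:rho}
\rho:=\sqrt{\frac{2\ln(2d+2)}{n}}\ \ge\ \sqrt{\frac{2\ln4}{n}}\ >\ \frac{3}{2\sqrt n}.
\end{equation}
The following two lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}[Affine functions]\label{lem:affine}
The class $\cA=\{\bx\mapsto\bw^T\tilde\bx:\|\bw\|_1\le1\}$ is bounded by $1$, and $\rad_n(\cA)\le\rho$.
\end{lemma}

\begin{lemma}[Contraction]\label{lem:contraction}
For $j=1,\dots,J$, let $\cG_j$ be a nonempty class of functions with values in a bounded set $I_j\subset\bR$. If $\Phi:I_1\times\dots\times I_J\to\bR$ is $\kappa$-Lipschitz for $\|\cdot\|_\infty$, then
\[
\rad_n\big(\{\Phi(g_1,\dots,g_J):g_j\in\cG_j\}\big)\le\kappa\sum_{j=1}^J\rad_n(\cG_j).
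\]
\end{lemma}

\section{The perspective of a one-dimensional function}\label{sec:one}

The next lemma contains everything we need to know about the activation function.

\begin{lemma}\label{lem:perspective}
Let $\sigma:\bR\to\bR$.
\begin{itemize}
\item[(a)] If $\sigma$ is continuous and twice weakly differentiable, then it is locally Lipschitz and $\kappa(\sigma)\le\gamma(\sigma)$.
\item[(b)] If $\sigma$ is locally Lipschitz and $\kappa=\kappa(\sigma)<\infty$, then
\[
\Phi(u,s,\tau):=\tau s\,\sigma(u/s),\qquad(u,s,\tau)\in[-1,1]\times(0,1]\times\{\pm1\},
\]
satisfies $|\Phi|\le\kappa$ and is $\kappa$-Lipschitz for $\|\cdot\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T(t)=\big(\sigma'(t),\,\sigma(t)-t\sigma'(t)\big)$ be the slope and the intercept of the tangent line at $t$, so that $\kappa(\sigma)=\esssup\|T\|_1$.

(a) Here $\sigma$ is $C^1$ and $T$ is locally absolutely continuous, with $T'(t)=\sigma''(t)\,(1,-t)$ almost everywhere. Hence, for all $t$ and $t_0$,
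\[
\|T(t)\|_1\le\|T(t_0)\|_1+\int_\bR\|T'\|_1
\le|\sigma(t_0)|+(|t_0|+1)|\sigma'(t_0)|+\int_\bR|\sigma''(y)|(|y|+1)\,dy.
\]
Now take the infimum over $t_0$.

(b) On the half-plane $s>0$, the perspective $P(u,s)=s\sigma(u/s)$ has gradient $T(u/s)$. Integrating along a segment\footnote{This is immediate for $\sigma\in C^1$, which covers the setting of (a). If $\sigma$ is only locally Lipschitz, take first a segment whose line misses the origin. Along it $u/s$ has nonzero derivative, so $\nabla P=T(u/s)$ and $\|\nabla P\|_1\le\kappa$ at almost every point of the segment. The other segments follow by continuity of $P$.} gives
\[
|P(u,s)-P(u',s')|\le\kappa\max\{|u-u'|,|s-s'|\}.
\]
This is the Lipschitz bound for two points with the same sign $\tau$. Taking $u'=0$ and $s'\to0$ gives $|\Phi|\le\kappa$. Two points with opposite signs are at distance $2$, and the values of $\Phi$ there differ by at most $2\kappa$.
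\end{proof}

Table~\ref{tab:kappa} compares the two constants. From now on, $\sigma$ is locally Lipschitz and $\kappa:=\kappa(\sigma)<\infty$.

\begin{table}[!h]
\renewcommand\arraystretch{1.2}
\centering
\caption{The values of $\gamma(\sigma)$ listed in \cite[Table 1]{lmw}, and the values of $\kappa(\sigma)$ computed in Appendix~\ref{app:examples}.}
\label{tab:kappa}
\begin{tabular}{c|c|c|c|c|c|c}
\hline
$\sigma$&ReLU&Sigmoid&Tanh&ELU&Leaky ReLU&Softplus\\\hline\hline
$\gamma(\sigma)$&$1$&$1.5$&$5$&$3|\alpha|+1$&$\alpha+1$&$1+2\ln2$\\
$\kappa(\sigma)$&$1$&$1$&$1$&$\max\{1,|\alpha|\}$&$1$&$\ln(1+e)$\\\hline
\end{tabular}
\end{table}

\section{Two-layer neural networks}

We first bound the effect of placing one layer on top of an arbitrary class $\cG$. Consider the finite sums
\begin{equation}\label{eq:N}
\cN(\cG):=\Big\{\sum_ka_k\,\sigma(r_kg_k)\ :\ g_k\in\cG,\ \ r_k\ge1,\ \ \sum_k|a_k|r_k\le1\Big\}.
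\end{equation}

\begin{proposition}\label{prop:layer}
If $\cG$ is bounded by $1$ and $\rad_n(\cG)\le\rho$, then $\cN(\cG)$ is bounded by $\kappa$ and $\rad_n(\cN(\cG))\le2\kappa\rho$.
\end{proposition}

\begin{proof}
For $a\ne0$ we have $a\,\sigma(rg)=|a|r\,\Phi(g,1/r,\operatorname{sign}a)$. So $\cN(\cG)$ lies in the convex hull of the symmetric class
\[
\big\{\Phi(g,s,\tau):g\in\cG,\ s\in(0,1],\ \tau=\pm1\big\},
\]
which is bounded by $\kappa$. Regard $s$ and $\tau$ as constant functions on $X$, and let $S=\sum_i\xi_i$. The constants $\tau=\pm1$ have complexity $\EE|S|/n\le1/\sqrt n$. The constants $s\in(0,1]$ have complexity $\EE\max\{S,0\}/n\le1/(2\sqrt n)$. By Lemmas~\ref{lem:contraction} and~\ref{lem:perspective}(b), and then by \eqref{eq:rho},
\[
\rad_n(\cN(\cG))\le\kappa\Big(\rad_n(\cG)+\frac1{2\sqrt n}+\frac1{\sqrt n}\Big)\le2\kappa\rho.\qedhere
\]
\end{proof}

For a two-layer network $f_m(\bx;\theta)=\sum_{k=1}^ma_k\sigma(\bb_k^T\bx+c_k)$, the norm of \cite{lmw} is
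\[
\|\theta\|_{\tP}=\sum_{k=1}^m|a_k|(\|\bb_k\|_1+|c_k|+1).
\]

\begin{theorem}\label{thm:two}
For $Q>0$, let $\cF_Q$ be the class of two-layer networks of any width with $\|\theta\|_{\tP}\le Q$. Then
\[
\rad_n(\cF_Q)\le2\kappa(\sigma)\,Q\sqrt{\frac{2\ln(2d+2)}n}.
\]
\end{theorem}

\begin{proof}
Taking $r_k=\|\bb_k\|_1+|c_k|+1$ and $g_k=(\bb_k^T\bx+c_k)/r_k\in\cA$ shows that $\cF_Q\subset Q\,\cN(\cA)$. Apply Lemma~\ref{lem:affine} and Proposition~\ref{prop:layer}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:perspective}(a), this contains \cite[Theorem 3]{lmw}, the first case of \eqref{eq:lmw}.
\end{remark}

\section{Residual neural networks}

A residual network of depth $L\ge0$ is a function $f_L(\bx;\theta)=\balpha^T\bh_L$, where
\begin{equation}\label{eq:resnet}
\bh_0=V\tilde\bx,\qquad\bh_l=\bh_{l-1}+U_l\,\sigma(W_l\bh_{l-1}),\quad l=1,\dots,L.
\end{equation}
Its parameters $\theta$ are $V\in\bR^{D\times(d+1)}$, $W_l\in\bR^{m\times D}$, $U_l\in\bR^{D\times m}$ and the output vector $\balpha\in\bR^D$.

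\begin{definition}[Li, Ma and Wu]
Given a weight $c_\sigma>0$, put $U_0=V$ and
\begin{equation}\label{eq:norm}
\|\theta\|_{\tP}=\sum_{i=0}^L\big\||\balpha|^T(I+c_\sigma|U_L||W_L|)\cdots(I+c_\sigma|U_{i+1}||W_{i+1}|)\,|U_i|\big\|_1,
\end{equation}
where an empty product is the identity.
\end{definition}

\begin{theorem}\label{thm:res}
Let $c_\sigma\ge2\kappa(\sigma)+1$. For $Q>0$, let $\cF_Q$ be the class of residual networks of any depth and widths with $\|\theta\|_{\tP}\le Q$. Then
\[
\rad_n(\cF_Q)\le\big(2\kappa(\sigma)+1\big)\,Q\sqrt{\frac{2\ln(2d+2)}n}.
\]
\end{theorem}

\begin{proof}
Write $c=c_\sigma$, and let $\cH_L$ be the class of networks of depth at most $L$ and norm at most $1$. By rescaling $\balpha$, a network of depth at most $L$ and norm at most $q$ lies in $q\cH_L$, for any $q>0$. We have $\cH_0\subset\cA$, and we claim that
\begin{equation}\label{eq:inclusion}
\cH_L\subset\cA+\cN(c^{-1}\cH_{L-1}),\qquad L\ge1.
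\end{equation}

Take $f\in\cH_L$. Adding zero blocks if necessary, we may assume that its depth is $L$. In parallel with \eqref{eq:resnet}, define
\[
\bp_0=|V|\one,\qquad\br_l=\one+c|W_l|\bp_{l-1},\qquad\bp_l=\bp_{l-1}+|U_l|\br_l.
\]
Then $\bp_l=(I+c|U_l||W_l|)\bp_{l-1}+|U_l|\one$. Iterating this and comparing with \eqref{eq:norm}, we see that the network $\bw^T\bh_l$ has norm $|\bw|^T\bp_l$, for every $l$ and $\bw$. In particular, $(W_l\bh_{l-1})_k$ is a network of depth $l-1$ and norm $(|W_l|\bp_{l-1})_k\le r_{l,k}/c$. It therefore equals $r_{l,k}\,g_{l,k}$ for some $g_{l,k}\in c^{-1}\cH_{L-1}$. Summing the recursions for $\bh_l$ and $\bp_l$, with $a_{l,k}=(\balpha^TU_l)_k$, gives
\[
f=\balpha^TV\tilde\bx+\sum_{l,k}a_{l,k}\,\sigma(r_{l,k}\,g_{l,k}),\qquad
\|V^T\balpha\|_1+\sum_{l,k}|a_{l,k}|\,r_{l,k}\le|\balpha|^T\bp_L\le1.
\]
Since $r_{l,k}\ge1$, this proves \eqref{eq:inclusion}.

We now show by induction that $\cH_L$ is bounded by $2\kappa+1$ and that $\rad_n(\cH_L)\le(2\kappa+1)\rho$. For $L=0$ this follows from Lemma~\ref{lem:affine}. If it holds for $L-1$, then Proposition~\ref{prop:layer} applies to $c^{-1}\cH_{L-1}$, because $c\ge2\kappa+1$. By \eqref{eq:inclusion}, $\cH_L$ is then bounded by $1+\kappa$, and $\rad_n(\cH_L)\le\rho+2\kappa\rho$. The theorem follows, since $\cF_Q$ is the increasing union of the classes $Q\cH_L$.
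\end{proof}

We add three comments on the scope of the theorem.
\begin{itemize}
\item[(1)] Under the assumptions of \cite[Theorem 6]{lmw}, Lemma~\ref{lem:perspective}(a) gives $c_\sigma>4\gamma(\sigma)+1\ge2\kappa(\sigma)+1$. So Theorem~\ref{thm:res} applies and yields the second case of \eqref{eq:lmw}.

\item[(2)] For ReLU, sigmoid and tanh, both the weight and the constant can be taken to be $3$, the value obtained in \cite{emw} for ReLU alone. The corresponding values of $4\gamma(\sigma)+1$ are $5$, $7$ and $21$.

\item[(3)] The condition $\kappa(\sigma)<\infty$ is strictly weaker than \eqref{eq:gamma}. For $\sigma(t)=\sin(t)/t$, both $\sigma'$ and $\sigma-t\sigma'=2\sigma-\cos t$ are bounded, while $\sigma''(t)=-\sin(t)/t+O(t^{-2})$ is not integrable. On the other hand, $\sigma(t)=\ln(1+t^2)$ satisfies the condition $\sigma''\in L^1(\bR)$ of \cite{hssb} but has $\kappa(\sigma)=\infty$.
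\end{itemize}

\section{Conclusion}

The bounds of Li, Ma and Wu follow from one property of the activation function: the slopes and intercepts of its tangent lines are bounded. This makes the perspective Lipschitz, and the lack of homogeneity then costs one extra coordinate in a contraction inequality. The architecture enters only through the inclusion \eqref{eq:inclusion}, so the same proof applies to any network and norm for which that inclusion holds. Lipschitz activations with unbounded intercepts, such as $\sin t$, are not covered by this argument.

\appendix

\section{Basic tools}\label{app:tools}

The first proof below is the textbook one \cite[Chapter 26]{ssbd}. The second is Maurer's \cite{maurer}, with Khintchine's inequality replaced by the elementary bound \eqref{eq:sign}.

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Boundedness follows from $\|\tilde\bx\|_\infty\le1$. We have $n\rad_n(\cA)=\EE M$, where $M=\|\sum_i\xi_i\tilde\bx_i\|_\infty$ is the maximum of $2d+2$ signed sums with coefficients in $[-1,1]$. For $\lambda>0$, Jensen's inequality gives
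\[
e^{\lambda\EE M}\le\EE e^{\lambda M}\le(2d+2)(\cosh\lambda)^n\le(2d+2)e^{n\lambda^2/2}.
\]
Taking $\lambda=\rho$ yields $\EE M\le n\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $\bet$ be uniform on $\{\pm1\}^J$. For $\bv\in\bR^J$ we have $v_j=\EE[\eta_j\,\bet^T\bv]$, and hence
\begin{equation}\label{eq:sign}
\|\bv\|_\infty\le\EE|\bet^T\bv|.
\end{equation}
Let $\bg,\bg'$ range over $\cG_1\times\dots\times\cG_J$. Fix $i$, and write $\bv=\bg(\bx_i)$ and $\bv'=\bg'(\bx_i)$. For any bounded real function $A(\bg)$,
\begin{align*}
2\,\EE_{\xi_i}\sup_{\bg}\big[A(\bg)+\xi_i\Phi(\bv)\big]
&=\sup_{\bg,\bg'}\big[A(\bg)+A(\bg')+\Phi(\bv)-\Phi(\bv')\big]\\
&\le\EE_{\bet}\sup_{\bg,\bg'}\big[A(\bg)+A(\bg')+\kappa|\bet^T(\bv-\bv')|\big]\\
&=2\,\EE_{\bet}\sup_{\bg}\big[A(\bg)+\kappa\,\bet^T\bv\big].
\end{align*}
The inequality uses the Lipschitz property and \eqref{eq:sign}. For the last equality, drop the absolute value by the symmetry between $\bg$ and $\bg'$, and use that $-\bet$ has the same law as $\bet$.

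Apply this for $i=1,\dots,n$ in turn, with independent copies $\bet_i$ of $\bet$. At each step, condition on the other signs and let $A$ be the sum of the other $n-1$ terms. We obtain
\[
\EE\sup_{\bg}\sum_{i=1}^n\xi_i\Phi(\bg(\bx_i))
\le\kappa\,\EE\sup_{\bg}\sum_{i=1}^n\bet_i^T\bg(\bx_i)
=\kappa\,n\sum_{j=1}^J\rad_n(\cG_j).\qedhere
\]
\end{proof}

\section{Supplements to Section~\ref{sec:one}}

Nothing in this appendix is used in the proofs of Theorems~\ref{thm:two} and~\ref{thm:res}.

\subsection{Some examples}\label{app:examples}

\paragraph{Sigmoid, tanh and softplus.}
Where both entries of $T$ are nonnegative, $\|T(t)\|_1$ equals $K(t):=\sigma(t)+(1-t)\sigma'(t)$, and $K'(t)=(1-t)\sigma''(t)$.

For the sigmoid $(1+e^{-t})^{-1}$, the intercept is $\sigma(t)\big(1-t/(1+e^t)\big)>0$. The sign of $K'$ gives $\kappa=\max\{K(0),K(+\infty)\}=\max\{3/4,1\}=1$.

For tanh, $\|T\|_1$ is even, and the intercept is nonnegative on $t\ge0$ by concavity. Again $\kappa=\max\{K(0),K(+\infty)\}=1$.

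For the softplus $\ln(1+e^t)$, the intercept is $-p\ln p-(1-p)\ln(1-p)>0$ with $p=\sigma'(t)$. Since $\sigma''>0$, we get $\kappa=K(1)=\ln(1+e)$.

\paragraph{ReLU, leaky ReLU and ELU.}
All three equal $t$ on $t>0$, where $T=(1,0)$. On $t<0$, the (leaky) ReLU is $\alpha t$ with $0\le\alpha<1$, so $\kappa=1$. The ELU is $\alpha(e^t-1)$ there, so $\|T(t)\|_1=|\alpha|(1+te^t)$ and $\kappa=\max\{1,|\alpha|\}$.

\paragraph{Activations with a corner.}
For $\sigma$ that is smooth on each side of one corner $t_0$, \cite[Appendix B.2]{lmw} replaces $\gamma(\sigma)$ by
\[
\int_{t\ne t_0}|\sigma''(t)|(|t|+1)\,dt+|\sigma(t_0)|+(1+|t_0|)\big(|\sigma'(t_0+)|+|\sigma'(t_0-)|\big).
\]
This quantity is also at least $\kappa(\sigma)$: run the proof of Lemma~\ref{lem:perspective}(a) on each side of $t_0$, starting from $T(t_0\pm)$. So our theorems cover this variant as well.

\subsection{Approximation by two-layer ReLU networks}

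The approximation theorem \cite[Theorem 1]{lmw} is no longer needed for the complexity bounds. For completeness we give it a short proof too, by rounding the knots in the Taylor representation used in \cite{hssb}. Write $x_+=\max\{x,0\}$.

\begin{theorem}
Let $f:\bR\to\bR$ be continuous and twice weakly differentiable, with $\gamma(f)<\infty$. For every $\epsilon>0$ there is a finite sum $f_m(x)=\sum_{k=1}^m a_k(b_kx+c_k)_+$ such that
\[
\sup_{x\in\bR}|f(x)-f_m(x)|\le\epsilon,\qquad\sum_{k=1}^m|a_k|(|b_k|+|c_k|)\le\gamma(f)+\epsilon.
\]
\end{theorem}

\begin{proof}
Choose $t_0$ attaining the infimum in $\gamma(f)$ to within $\epsilon$, and let $e(t)=\operatorname{sign}(t-t_0)$. Taylor's formula reads
\[
f(x)=f'(t_0)\big(x_+-(-x)_+\big)+\big(f(t_0)-t_0f'(t_0)\big)(0\cdot x+1)_++\int_\bR f''(t)\big(e(t)(x-t)\big)_+\,dt.
\]
The terms outside the integral have path norm at most $|f(t_0)|+(|t_0|+2)|f'(t_0)|$. Let $q_N(t)$ be $t$ clipped to $[-N,N]$ and rounded toward zero to a multiple of $1/N$. Replace $x-t$ by $x-q_N(t)$ in the integral. Since $(e,q_N)$ takes finitely many values and $|q_N(t)|\le|t|$, the integral becomes a finite ReLU sum of path norm at most $\int|f''(t)|(|t|+1)\,dt$. For every $x$, the error is at most $\int|f''(t)|\,|t-q_N(t)|\,dt$. As $|t-q_N(t)|\le|t|$, this tends to $0$ as $N\to\infty$ by dominated convergence.
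\end{proof}

\end{document}
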